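\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\pr{\mathrm{pr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\K{\mathcal{K}}

\title{\bf The Permutation Distribution of WISE for Arbitrary Similarity Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WISE test of serial independence is calibrated by a normal limit, proved under three conditions on the similarity matrix. We give an approximation that needs none of them. For summable lag weights and every symmetric matrix, the permutation distribution of the standardized statistic is close to that of an explicit sum of independent random variables. For the default weight, the error on smooth test functions is $O(n^{-1/2})$ uniformly over all matrices, and this order is attained. We then determine the exact set of limit laws, which includes laws that are not infinitely divisible. For i.i.d.\ data in a metric space, with negative distance as the similarity, a finite first moment gives the standard normal limit, whereas multivariate Cauchy data give a normal limit with variance $1/2$.
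\end{abstract}

\section{Introduction}

Consider observations $X_1,\dots,X_n$ in a measurable space $\mathcal X$, and the problem of deciding between
\[
\mathsf H_0:\ \text{the observations are i.i.d.}\quad\text{and}\quad \mathsf H_a:\ \text{they are serially dependent.}
\]
\citet{zhu} proposed the weighted similarity aggregation (WISE) statistic
\[
Z=\sum_{i\ne j}w(|i-j|)S_{ij},\qquad S_{ij}=S(X_i,X_j),
\]
where $S$ is a symmetric similarity and $w$ is a lag weight, by default $w(k)=(1+k^2)^{-1}-1$. Their test uses $Z_G=\{Z-\E(Z)\}/\var(Z)^{1/2}$, with moments taken under a uniform permutation of the observations. Let $\tilde S$ be the similarity matrix with its off-diagonal mean subtracted and its diagonal set to zero, and put
\[
\tilde S_{0+}=\max_{i,j}|\tilde S_{ij}|,\quad \tilde S_{1+}=\max_i\sum_j|\tilde S_{ij}|,\quad \tilde S_{2+}=\sum_{i,j}\tilde S_{ij}^2,\quad \tilde S_{3+}=\sum_i\Big(\sum_j|\tilde S_{ij}|\Big)^2 .
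\]
Their Theorem 2 states that, for the default weight, the permutation distribution of $Z_G$ tends to $N(0,1)$ if
\begin{equation}\label{old}
\frac{n\tilde S_{0+}^2}{\tilde S_{2+}}\to0,\qquad \frac{\tilde S_{1+}^2}{n\tilde S_{2+}}\to0,\qquad \frac{\tilde S_{3+}}{n\tilde S_{2+}}\to0 .
\end{equation}

Earlier work on statistics of this form mostly concerns normal approximation. For serial statistics it goes back to \citet{ww} and \citet{ghosh}, and general limit theorems and error bounds for serial ranks are due to \citet{hmt} and \citet{turova}. For double-indexed permutation statistics, see \citet{daniels}, \citet{be}, \citet{pham}, \citet{zhao} and \citet{bc}. More recently, \citet{lzc} gave conditions covering both sparse and dense graphs, and \citet{lsx} proved Cram\'er-type moderate deviations under boundedness conditions. All of these results restrict the data matrix, or have error terms that need not be small.

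Less is known outside the normal case. Limit laws of single-indexed sums were studied by \citet{hajek} and \citet{kc}. \citet{sdh} obtained chi-square-type limits for a class of degenerate double-indexed statistics, and \citet{zou} proved decoupling inequalities. \citet{bdmm} classified the limits of quadratic forms in i.i.d.\ variables with zero-one coefficients. That classification is close in spirit to ours, but it concerns a different model.

Two examples show what \eqref{old} leaves out. If the data are i.i.d.\ from a fixed law and $S_{12}$ has finite positive variance, the last ratio in \eqref{old} is at least $(\sum_{i,j}|\tilde S_{ij}|)^2/(n^2\tilde S_{2+})$, which has a positive limit. Thus \eqref{old} fails for distances between Gaussian vectors of fixed dimension. Next, let $n$ be odd, let $S_{1b}=S_{b1}=(-1)^b$ for $b\ge2$, and let all other entries vanish. Then $Z_G$ is a weighted sum of the signs that surround one observation. It is bounded uniformly in $n$, so it has no normal or other infinitely divisible limit.

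We treat all matrices at once. The observations are ordered by the size of their rows, and each pair is assigned to its larger member. We show that the resulting terms may be taken independent, at the price of a Gaussian variance correction.

This yields three results. First, the approximation holds for every similarity matrix, with an error of order $n^{-1/2}$ for the default weight. The normal limit under \eqref{old} is a special case. Second, we identify all laws that can occur as limits of $Z_G$. Third, for metric similarities we show that the normal calibration is valid under a first moment and fails for Cauchy data. To our knowledge, no approximation uniform over all matrices, and no description of all limit laws, has been published for this statistic.

Section~\ref{sec:method} constructs the approximating variable, and Section~\ref{sec:theory} states the first two results. Section~\ref{sec:heavy} treats heavy-tailed data, and Section~\ref{sec:conc} discusses what remains open. All proofs are in the Supplementary Material that follows.

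\section{Method}\label{sec:method}

From now on the matrix $S$ is fixed, $\pi$ is a uniform permutation of $[n]=\{1,\dots,n\}$, $\sigma=\pi^{-1}$, and $Z$ is computed from $X_{\pi(1)},\dots,X_{\pi(n)}$. We use $i,j$ for positions in time and $a,b,e$ for observations. We assume only that $s^2=\var(Z)>0$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

\subsection{Similarity matrix}

For a symmetric matrix $A$ with zero diagonal, row sums $A_{a\cdot}$ and total $A_{\cdot\cdot}$, let $A^\circ$ have zero diagonal and entries
\[
A^\circ_{ab}=A_{ab}-\frac{A_{a\cdot}+A_{b\cdot}}{n-2}+\frac{A_{\cdot\cdot}}{(n-1)(n-2)},\qquad a\ne b .
\]
This is the $\mathcal U$-centering of \citet{sr}. It is the orthogonal projection onto the matrices with zero row sums, and it annihilates matrices with off-diagonal entries $u_a+u_b$. Put $H=\tilde S^\circ$ and $g_a=\tilde S_{a\cdot}/(n-2)$. Then $\sum_ag_a=0$, and
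\begin{equation}\label{dec}
\tilde S_{ab}=g_a+g_b+H_{ab}\quad(a\ne b),\qquad \tilde S_{2+}=2(n-2)\|g\|^2+\|H\|^2 .
\end{equation}

\subsection{Test statistic}

We consider weights $w(k)=v_k-c$, $k\ge1$, where $c$ is a constant and $0<\sum_k|v_k|<\infty$. These include the default weight and the algebraic, geometric and exponential families of \citet{zhu}. Set $v_{-k}=v_k$, $v_0=0$, and
\[
\nu=\sum_{k\in\mathbb Z}v_k^2,\qquad \varepsilon_n=\Big(\frac1n\sum_{k=1}^{n-1}kv_k^2\Big)^{1/2}.
\]
By dominated convergence, $\varepsilon_n\to0$. If $|v_k|$ is nonincreasing in $k\ge1$, as in all the families just mentioned, then $k|v_k|$ is bounded and $\varepsilon_n\asymp n^{-1/2}$.

Let $V=[v_{i-j}]_{i,j=1}^n$ and $d_i=V_{i\cdot}-V_{\cdot\cdot}/n$. Since $d_{i+1}-d_i=v_i-v_{n-i}$, we have $d\ne0$ for large $n$. With
\[
\alpha=d/\|d\|,\qquad \beta=2\|d\|g/s,\qquad B=2H/s,
\]
the decomposition \eqref{dec} gives
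\[
Z_G=L+Q,\qquad L=\sum_i\alpha_i\beta_{\pi(i)},\qquad Q=\frac12\sum_{i\ne j}v_{i-j}B_{\pi(i)\pi(j)} .
\]
The term $L$ arises because positions near the ends of the series have fewer neighbors.

\subsection{Reference distribution}

Measure the sizes of observations and positions by
\[
\rho_a^2=\frac1n\Big(1+\beta_a^2+\sum_bB_{ab}^2\Big),\qquad \kappa_i^2=\alpha_i^2+\frac1n .
\]
Relabel the observations so that $\rho_1\ge\dots\ge\rho_n$, breaking ties arbitrarily. This does not change the permutation distribution. Let $\K=\{k\in\mathbb Z:0<|k|<n/2\}$, add positions modulo $n$, and define
\begin{align*}
T_{a,k}&=v_kB_{aq}\one\{q>a\},&q&=\pi(\sigma(a)+k),&&a\in[n],\ k\in\K,\\
T'_i&=\alpha_i\beta_q\one\{\rho_q<\kappa_i\},&q&=\pi(i),&&i\in[n],\\
T''_a&=\alpha_q\beta_a\one\{\kappa_q\le\rho_a\},&q&=\sigma(a),&&a\in[n].
\end{align*}
We call the $T_{a,k}$ \emph{serial terms} and the others \emph{boundary terms}, and write $T_r$ for a generic term. Each is a function of one index $q$, which is uniform on $[n]\setminus\{a\}$ in the first line and on $[n]$ in the other two. Let the $T_r^*$ be independent, with $T_r^*$ distributed as $T_r$, and let $N$ be an independent standard normal variable. Our approximation to $Z_G$ is
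\[
Z^*=\sum_rT_r^*+\gamma N,\qquad \gamma^2=\max\Big\{0,\,1-\sum_r\var(T_r)\Big\}.
\]
Its characteristic function is an explicit finite product, which can be evaluated without resampling.

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:unif} gives the uniform error bound, and Section~\ref{sec:lim} describes the limit laws. Unless stated otherwise, $n_0$, $C$ and the constants in $O(\cdot)$ depend only on the weights.

\subsection{Uniform approximation}\label{sec:unif}

\begin{theorem}\label{main}
For every $n\ge n_0$, every symmetric matrix $S$ with $\var(Z)>0$, and every $f\in C^3(\mathbb R)$ whose first three derivatives are bounded by one,
\[
|\E f(Z_G)-\E f(Z^*)|\le C\varepsilon_n .
\]
In particular, the error is at most $Cn^{-1/2}$ for the default weight.
\end{theorem}

\begin{remark}
Smoothing a Lipschitz function shows that the Wasserstein distance between $Z_G$ and $Z^*$ is at most $C\varepsilon_n^{1/3}$. Similarly, let $z^*$ be the $(1-\alpha_0)$-quantile of $|Z^*|$. Applying the theorem to a smooth step gives
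\[
\pr(|Z_G|>z^*+\varepsilon_n^{1/4})\le\alpha_0+C\varepsilon_n^{1/4}.
\]
This critical value is therefore asymptotically valid under $\mathsf H_0$, uniformly over all sample spaces, dimensions, marginal laws and similarities.
\end{remark}

The rate in Theorem~\ref{main} cannot be improved for this approximation.

\begin{proposition}\label{sharp}
For the default weight there is $c_1>0$ such that, for every large $n$, some matrix $S_{ab}=x_ax_b$ with $x\in\{-1,1\}^n$ satisfies
$|\E\sin Z_G-\E\sin Z^*|\ge c_1n^{-1/2}$.
\end{proposition}

Limit theorems for independent sums now transfer to $Z_G$. The simplest is a Lindeberg criterion, of a type familiar for serial ranks.

\begin{corollary}\label{lind}
Suppose that $\|\beta\|^2/n\to0$ and $n^{-1}\sum_{a,b}B_{ab}^2\one\{|B_{ab}|>\delta\}\to0$ for every $\delta>0$. Then $Z_G\overset{\mathcal D}{\to}N(0,1)$. These hypotheses follow from the first and third conditions in \eqref{old}.
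\end{corollary}

\subsection{Limiting distributions}\label{sec:lim}

Let $\bar v_k=\sum_{j\ge k}v_j$ for $k\ge1$. Here and in Section~\ref{sec:heavy} we assume that
\begin{equation}\label{tail}
\bar\nu=2\sum_{k\ge1}\bar v_k^2<\infty .
\end{equation}
This holds for the default, geometric and exponential weights.

\begin{theorem}\label{class}
Assume \eqref{tail}. A law is the weak limit of $Z_G$ along some sequence of similarity matrices with $n\to\infty$ if and only if its characteristic function has the form
\begin{equation}\label{cf}
\exp\Big\{\sum_{k\ne0}\int\frac{e^{\ii uv_kx}-1-\ii uv_kx}{x^2}\,\Pi(dx)\Big\}\ \prod_{k\ge1}\Big\{\varphi_0(\bar v_ku)\prod_{a\ge1}\varphi_a(v_ku)\Big\}^2 .
\end{equation}
Here $\Pi$ is a finite measure on $\mathbb R$, the integrand is extended continuously to $x=0$, and $\varphi_0,\varphi_1,\dots$ are the characteristic functions of mean-zero variables $\xi_0,\xi_1,\dots$ such that
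\begin{equation}\label{budget}
\bar\nu\,\E\xi_0^2+\nu\Big\{\Pi(\mathbb R)+\sum_{a\ge1}\E\xi_a^2\Big\}\le1 .
\end{equation}
\end{theorem}

\begin{remark}
The atom of $\Pi$ at zero is a Gaussian component, and the rest of $\Pi$ is a Poisson component produced by large similarities. For $a\ge1$, the variable $\xi_a$ describes the row of one influential observation, while $\xi_0$ describes the ends of the series. The left side of \eqref{budget} is the variance of the limit. It can be less than one, because part of $\var(Z)$ may come from very rare permutations. By Cram\'er's decomposition theorem, \eqref{cf} is standard normal exactly when every $\xi_a$ is normal or zero, $\Pi$ is concentrated at zero, and \eqref{budget} is an equality.
\end{remark}

\begin{remark}
The normal calibration can be liberal. For the default weight, $\nu\approx0.614$. Let $\xi_1$ be symmetric, equal to $\pm4$ with total probability $p=1/(16\nu)$ and zero otherwise, and let the other components vanish. With probability $2p(1-p)$, exactly one of the two lag-one summands is nonzero, and it equals $\pm2$. The other lags contribute a symmetric variable. The limit therefore exceeds $1.96$ in absolute value with probability at least $p(1-p)>0.09$.
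\end{remark}

\section{Analysis of Heavy-Tailed Data}\label{sec:heavy}

Let $X,X',X_1,X_2,\dots$ be i.i.d.\ and nonconstant in a fixed separable metric space, and let $S(x,y)=-\dist(x,y)$. Fix a point $o$, let $R,R',R_a$ be the distances of $X,X',X_a$ from $o$, and put
\[
h(x,y)=\dist(x,o)+\dist(y,o)-\dist(x,y).
\]
The triangle inequality gives $0\le h(X,X')\le2\min(R,R')$. A cancellation of this kind also underlies the first-moment theory of distance covariance \citep{lyons}.

\begin{theorem}\label{metric}
Assume \eqref{tail}.
\begin{itemize}
\item[(a)] If $\E\min(R,R')^2<\infty$, and in particular if $\E R<\infty$, then the permutation distribution of $Z_G$ converges weakly in probability to $N(0,1)$.
\item[(b)] If $r\,\pr(R>r)$ is bounded and $r^2\,\pr\{h(X,X')>r\}\to c_0\in(0,\infty)$ as $r\to\infty$, then it converges weakly in probability to $N(0,1/2)$.
\end{itemize}
The same limits hold for the unconditional law of the observed statistic.
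\end{theorem}

\begin{remark}
Part (b) covers the multivariate $t_1$ law in any fixed dimension $p$, with any norm. Indeed, with $o=0$, rescaling shows that $r^2\pr(h>r)$ increases to a constant times
\[
\iint\one\{h(x,y)>1\}\,\|x\|^{-p-1}\|y\|^{-p-1}\,dx\,dy .
\]
This integral is positive, and it is finite because $h>1$ keeps both points away from the origin. The nominal $0.05$ test then has limiting size $2\{1-\Phi(1.96\sqrt2)\}\approx0.0056$. Hence no moment of order below one suffices in (a). The effect appears on the scale of $\log n$ with $p$ fixed, so it does not conflict with the simulations of \citet{zhu}, where $n\le150$ and $p\ge200$.
\end{remark}

\section{Conclusion}\label{sec:conc}

For summable lag weights, the permutation distribution of WISE can be approximated with no assumption on the data, and under \eqref{tail} its limit laws are completely known. Two questions remain. Periodic weights are not summable, and our method does not cover them. Also, Theorem~\ref{main} works on the scale of the standard deviation. When $Z_G$ tends to zero, it does not describe the fluctuations on a finer scale.

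\appendix
\section*{Supplementary Material}

The proof of Theorem~\ref{main} combines Lindeberg's replacement method with transposition couplings in the manner of \citet{bolt}. Orienting each pair by the sizes of its endpoints is a standard device in subgraph counting \citep{cn}. Separating finitely many large summands from an infinitesimal remainder, as in the proof of Theorem~\ref{class}, is classical for independent sums \citep{zol}.

Throughout, $\eta=n^{-1/2}\le C\varepsilon_n$, and $\|Y\|_2=(\E Y^2)^{1/2}$. Note that $\rho_a\ge\eta$ and $\kappa_i\ge\eta$.

\section{Proof of Theorem~\ref{main}}

\subsection{Preliminary estimates}

The definition of $A^\circ$ gives
\begin{equation}\label{proj}
\|A\|^2-\|A^\circ\|^2=\|A-A^\circ\|^2\le Cn^{-1}\sum_aA_{a\cdot}^2 .
\end{equation}
Let $Q_A=\frac12\sum_{i\ne j}A_{ij}B_{\pi(i)\pi(j)}$. Since $B$ has zero row sums, $Q_A=Q_{A^\circ}$ and $\E\{Q_A\mid\pi(i)\}=0$ for each $i$. Hence $Q_A$ is uncorrelated with $L$. Expand the square according as two pairs share two, one or no indices. With $(n)_m$ the falling factorial, this gives
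\begin{equation}\label{varQ}
\E Q_A^2=\frac{\|A^\circ\|^2\|B\|^2}4\Big\{\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac{\|A^\circ\|^2\|B\|^2}{2n(n-3)} .
\end{equation}
Also $\var(L)=\|\beta\|^2/(n-1)$. The row sums of $V$ are bounded, so
\begin{equation}\label{s2}
s^2=\frac{4\|d\|^2\|g\|^2}{n-1}+\frac{2\|V^\circ\|^2\|H\|^2}{n(n-3)},\qquad \|V^\circ\|^2=\|V\|^2+O(1)\sim n\nu .
\end{equation}
It follows that $\|\beta\|^2\le n$, $\|B\|^2\le Cn$, $\sum_a\rho_a^2\le C$ and $\sum_i\kappa_i^2=2$.

The ordering gives $a\rho_a^2\le C$. By the Cauchy--Schwarz inequality and the zero row sums,
\begin{equation}\label{key1}
\Big|\sum_{b>a}B_{ab}\Big|\le\sum_{b<a}|B_{ab}|\le(an\rho_a^2)^{1/2}\le C\sqrt n .
\end{equation}
For the boundary terms put $M_{ia}=\alpha_i\beta_a$. Say that the cell $(i,a)$ \emph{belongs} to its row if $\rho_a<\kappa_i$, and to its column otherwise. Thus $T_i'$ collects the cells belonging to row $i$, and $T_a''$ those belonging to column $a$. The matrix $M$ has zero row and column sums, and
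\[
\sum_aM_{ia}^2\le n\kappa_i^2,\qquad\sum_iM_{ia}^2\le n\rho_a^2,\qquad|M_{ia}|\le\sqrt n\,\kappa_i\rho_a .
\]
The last bound gives
\begin{equation}\label{key2}
\sum_{a:\rho_a\ge\kappa_i}|M_{ia}|\le C\sqrt n,\qquad\sum_{i:\kappa_i>\rho_a}|M_{ia}|\le C\sqrt n .
\end{equation}
By \eqref{key1}, \eqref{key2} and the zero sums, $|\E T_r|\le C\eta$ for every term.

The boundary terms add up to $L$. The serial terms add up to
\[
Q^c=\frac12\sum_{k\in\K}v_k\sum_iB_{\pi(i)\pi(i+k)} .
\]
The weight matrices of $Q$ and $Q^c$ differ only where $|i-j|\ge n/2$, and the difference has squared norm at most $4\sum_{k=1}^{n-1}kv_k^2$. By \eqref{varQ},
\begin{equation}\label{circ}
\|Q-Q^c\|_2\le C\varepsilon_n .
\end{equation}

Let $\Gamma_1$ and $\Gamma_2$ denote $\sum_{r\ne r'}\cov(T_r,T_{r'})$ over the serial and the boundary terms, respectively. The second moments of the serial terms add up to $\sum_{k\in\K}v_k^2\|B\|^2/\{2(n-1)\}$, which is $\var(Q^c)+O(1/n)$ by \eqref{proj} and \eqref{varQ}. Those of the boundary terms add up to $\|\beta\|^2/n=\var(L)+O(1/n)$. So in each family $\Gamma=\sum_r(\E T_r)^2+O(1/n)\ge-C/n$. Together with \eqref{circ}, this gives
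\begin{equation}\label{gam}
\gamma^2=\Gamma_1+\Gamma_2+O(\varepsilon_n)=\sum_r(\E T_r)^2+O(\varepsilon_n),\qquad1\le\var(Z^*)\le1+C\varepsilon_n .
\end{equation}

\subsection{Two conditioning lemmas}

Write $T_r=x_r(q_r)$, where $q_r$ is the index in the definition of $T_r$. Call a value $b$ of $q_r$ \emph{active} if $x_r(b)\ne0$.

\begin{lemma}\label{means}
For each term $T_r$ and each active $b$,
\[
\sum_{r'\ne r}|\E(T_{r'}\mid q_r=b)-\E T_{r'}|\le C\eta,
\]
where $r'$ ranges over the family, serial or boundary, that contains $r$. Consequently $\sum_{r'\ne r}|\cov(T_{r'},T_r)|\le C\eta\,\E|T_r|$.
\end{lemma}

\begin{proof}
Let $r=(a,k)$, so that $b>a$ and the condition is $\sigma(b)-\sigma(a)=k$. The term $T_{e,\ell}$ is the sum over $e'>e$ of $v_\ell B_{ee'}\one\{\sigma(e')-\sigma(e)=\ell\}$, and each event has probability $1/(n-1)$. Outside $T_r$, the conditional probability is zero in the following cases.
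\begin{itemize}
\item $(e,e')=(a,b)$. These contribute at most $C|B_{ab}|/n\le C\eta$.
\item $(e,\ell)=(b,-k)$. These make up one whole term and contribute $|\E T_{b,-k}|\le C\eta$.
\item $(e',\ell)=(a,-k)$ or $(b,k)$. These contribute at most $C\eta$ by \eqref{key1}.
\end{itemize}
In every other case the conditional probability is $1/(n-2)$, or $m/\{(n-2)(n-3)\}$ with $n-4\le m\le n-2$. It thus changes by $O(n^{-2})$, and the total contribution is at most $Cn^{-2}\sum_{e,e'}|B_{ee'}|\le C\eta$.

Now let $T_r=T_i'$, so that the condition is $\pi(i)=b$. The other cells in row $i$ and column $b$ become impossible. Those in row $i$ outside $T_r$, and those in column $b$ outside $T_b''$, contribute at most $C\eta$ by \eqref{key2}. The term $T_b''$ contributes $|\E T_b''|\le C\eta$. The probabilities of the remaining cells change by $O(n^{-2})$, and $\sum_{j,e}|M_{je}|\le n^{3/2}$. The case of $T_a''$ is symmetric.

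The last assertion follows from $\cov(T_{r'},T_r)=\E[T_r\{\E(T_{r'}\mid q_r)-\E T_{r'}\}]$.
\end{proof}

Call a statistic $U$ \emph{dominated} if
\begin{equation}\label{dom}
U(\pi)=\sum_im_i(\pi(i))+\sum_{\ell\in\K}\sum_i\theta_\ell(\pi(i),\pi(i+\ell)),
\end{equation}
where $|m_i(a)|\le|M_{ia}|$ and $|\theta_\ell(a,b)|\le|v_\ell B_{ab}|$.

Fix a set $\mathcal A$ of at most two observations and a set $\mathcal P$ of at most one position, not both empty. A \emph{probe} is an element of $\mathcal P$, or a random position $\sigma(a)+\ell$ with $a\in\mathcal A$ and $\ell$ fixed. Conditioning on the positions of the elements of $\mathcal A$ shows that, for probes $J,J'$ and distinct $e,e'\notin\mathcal A$,
\begin{equation}\label{probe}
\pr\{\pi(J)=e\}\le C/n,\qquad\pr\{\pi(J)=e,\ \pi(J')=e'\}\le C/n^2 .
\end{equation}

\begin{lemma}\label{insens}
Let $\mathcal G$ be generated by the pairs $(J,\pi(J))$ for at most seven probes, among which are the elements of $\mathcal P$ and all $\sigma(a)$, $a\in\mathcal A$. If $U$ is dominated and $\phi$ is $1$-Lipschitz, then
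\[
\|\E\{\phi(U)\mid\mathcal G\}-\E\phi(U)\|_2\le C\Big(\sum_{i\in\mathcal P}\kappa_i+\sum_{a\in\mathcal A}\rho_a\Big).
\]
\end{lemma}

\begin{proof}
Each atom of $\mathcal G$ is the event that $\pi$ extends a partial bijection $\mathcal C$, consisting of at most seven pairs $(i,a)$. Let $I_0$ and $A_0$ be its sets of positions and observations. Let $v^c_{ij}$ be $v_k$ if $j-i\equiv k \pmod n$ for some $k\in\K$, and zero otherwise. Put
\[
\Theta=\sum_{(i,a)\in\mathcal C}(\kappa_i+\rho_a+|M_{ia}|)+\sum_{(i,a),(j,b)\in\mathcal C}|v^c_{ij}B_{ab}| .
\]
We first show that, for fixed $\mathcal C$, conditioning changes $\E\phi(U)$ by at most $C\Theta$.

Obtain $\pi'$ from $\pi$ by going through the pairs $(i,a)\in\mathcal C$ in a fixed order and swapping $a$ into position $i$. The two permutations agree outside $I_0\cup\sigma(A_0)$. The construction commutes with relabelings of the observations outside $A_0$. These relabelings act transitively on the extensions of $\mathcal C$ and leave $(\sigma(a))_{a\in A_0}$ unchanged. Hence $\pi'$ is a uniform extension of $\mathcal C$, independent of $(\sigma(a))_{a\in A_0}$. With $\Lambda_j(\pi)=|M_{j\pi(j)}|+2\sum_{\ell\in\K}|v_\ell B_{\pi(j)\pi(j+\ell)}|$, we have
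\[
|U(\pi')-U(\pi)|\le\sum_{j\in I_0\cup\sigma(A_0)}\{\Lambda_j(\pi)+\Lambda_j(\pi')\}.
\]
The average of $|B_{ae}|$ over $e$ is at most $\rho_a$, and its average over both indices is at most $C\eta$. The row and column averages of $|M|$ are at most $\kappa_i$ and $\rho_a$. Therefore
\[
\E\Lambda_i(\pi)\le C\kappa_i,\qquad\E\Lambda_{\sigma(a)}(\pi)\le C\rho_a,\qquad\E\Lambda_j(\pi')\le C(\kappa_j+\Theta)\quad\text{for all }j .
\]
By independence, $\E\Lambda_{\sigma(a)}(\pi')=n^{-1}\sum_j\E\Lambda_j(\pi')\le C\Theta$ for $a\in A_0$. This proves the claim.

It remains to bound $\E\Theta^2$ when $\mathcal C$ is random. Let $J$ be a probe. By \eqref{probe}, $\E\rho_{\pi(J)}^2\le\sum_{a\in\mathcal A}\rho_a^2+C/n$. If $J=i\in\mathcal P$, then $\E M_{i\pi(i)}^2\le\kappa_i^2$. Otherwise, rotating the positions shows that $J$ is uniform and independent of $\pi(J)$. Then $\E\kappa_J^2=2/n$ and $\E M_{J\pi(J)}^2\le\E\rho_{\pi(J)}^2$.

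Finally, consider a summand of the second sum in $\Theta$. If its observations are $a,b\in\mathcal A$, its second moment is at most $\nu B_{ab}^2/(n-1)\le C\rho_a^2$. By \eqref{probe}, the case where only $a$ lies in $\mathcal A$ contributes at most $C\rho_a^2$, and the case where neither does contributes at most $C\|B\|^2/n^2\le C/n$.
\end{proof}

\subsection{Replacing one term}

Work within one family. Put $T_0=L$ for the serial family and $T_0=0$ for the boundary family. The index of a serial term is invariant under rotation of the positions, and $L$ averages to zero over rotations. So in both cases $\E(T_0\mid q_r)=0$.

\begin{lemma}\label{one}
There are numbers $\delta_r$ with $\sum_r\delta_r\le C\eta$ and the following property. Let $\mathcal R$ be any subset of the family with $r\notin\mathcal R$, let $W=T_0+\sum_{r'\in\mathcal R}T_{r'}$, and let $|f'''|\le1$. Then
\[
|\E f(W+T_r)-\E f(W+T_r^*)-\cov(W,T_r)\,\E f''(W)|\le\delta_r .
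\]
\end{lemma}

\begin{proof}
Write $q=q_r$ and $x_b=x_r(b)$, and let $p\le2/n$ be the probability of each value of $q$. Define
\[
(\omega,\lambda,\lambda_b)=\begin{cases}(|v_k|,\rho_a,\rho_b)&\text{if }T_r=T_{a,k},\\(1,\kappa_i,\rho_b)&\text{if }T_r=T_i',\\(1,\rho_a,\kappa_b)&\text{if }T_r=T_a''.\end{cases}
\]
For active $b$ we have $\lambda_b\le\lambda$.

\emph{Step 1: removing the part that competes with $T_r$.} If $T_r=T_{a,k}$, let $Y=v_kB_{aq}\one\{q<a,\ (q,-k)\in\mathcal R\}$. If $T_r$ is a boundary term, let $Y$ be the contribution to $W$ of the cells in the same row, for $T_i'$, or the same column, for $T_a''$. In each case $Y$ is a function of $q$ and $YT_r=0$. By \eqref{key1} and \eqref{key2},
\[
\E|Y|\le C\eta,\qquad\|Y\|_2+\|T_r\|_2\le C\omega\lambda .
\]
The statistic $U=W-Y$ is dominated. In the serial case $\theta_k(a,\cdot)=\theta_{-k}(\cdot,a)=0$ in \eqref{dom}. In the boundary case $U$ has no cell in the row or column of $T_r$.

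\emph{Step 2: a coupling.} For each active $b$ we construct $\Delta_b$ such that $U+\Delta_b$ has the law of $U$ given $q=b$, and
\begin{equation}\label{coup}
|\E\Delta_b|\le C\eta,\qquad\|\Delta_b\|_2\le C\lambda_b,\qquad|\cov(\Delta_b,\phi(U))|\le C\lambda\lambda_b
\end{equation}
for every $1$-Lipschitz $\phi$. The first bound holds for any such coupling, by Lemma~\ref{means} and the identity $\E\Delta_b=\E(W\mid q=b)-\E W+\E Y$.

If $T_r=T_i'$, swap the contents of positions $i$ and $K=\sigma(b)$. This gives $\Delta_b=m_K(q)-m_K(b)$, which vanishes when $K=i$. Hence
\[
\E\Delta_b^2\le2\|M\|^2/\{n(n-1)\}+2\rho_b^2\le C\rho_b^2 .
\]
The covariance bound follows from the Cauchy--Schwarz inequality and Lemma~\ref{insens}, with $\mathcal P=\{i\}$ and $\mathcal A=\{b\}$. The case of $T_a''$ is symmetric.

If $T_r=T_{a,k}$, swap the contents of $J=\sigma(a)+k$ and $K=\sigma(b)$. This leaves $a$ in place. Every permutation with $q=b$ has exactly $n-1$ preimages, so the result has the required law. Write $\Delta_b=\Delta^{(0)}+\sum_{\ell\in\K}\Delta^{(\ell)}$ for the changes in the corresponding parts of \eqref{dom}.

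Here $\Delta^{(0)}=(\alpha_J-\alpha_K)(\beta_b-\beta_q)$. By rotation, each of $J$ and $K$ is uniform and independent of $q$. So $\|\Delta^{(0)}\|_2\le2\eta(|\beta_b|+1)\le C\rho_b$.

For $\ell\in\K$, the variable $\Delta^{(\ell)}$ is determined by the seven probes $\sigma(a),J,K,J\pm\ell,K\pm\ell$ and their contents, with $\mathcal A=\{a,b\}$. It has at most eight summands, each bounded by $|v_\ell B_{ee'}|$ with $e\in\{b,q\}$ and $e'$ the content of a probe. By \eqref{probe}, the summands not involving $a$ have second moment at most $Cv_\ell^2(\rho_b^2+1/n)$. A summand involving $a$ comes from the pair of positions $\{\sigma(a),J\}$ or $\{\sigma(a),K\}$. In the first case it vanishes, by Step 1. The second case requires $K=\sigma(a)\pm\ell$, which has probability at most $2/(n-1)$, and the summand is then at most $|v_\ell|(|B_{ab}|+|B_{aq}|)$. Given $\sigma(a)$ and $\sigma(b)$, the index $q$ is either $b$ or uniform on the other observations. So this case contributes at most $Cv_\ell^2(B_{ab}^2+\rho_a^2)/n\le Cv_\ell^2\rho_b^2$ to the second moment.

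Thus $\|\Delta^{(\ell)}\|_2\le C|v_\ell|\rho_b$. Apply Lemma~\ref{insens} to $\Delta^{(0)}$ and to each $\Delta^{(\ell)}$ separately, and sum over $\ell$. This proves \eqref{coup}.

\emph{Step 3: expansion.} Put $D_b(z)=f(z+x_b)-f(z)$ and $D=\sum_bpD_b$, where sums are over active $b$. Since $Y=0$ whenever $q$ is active,
\begin{equation}\label{split}
\E f(W+T_r)-\E f(W+T_r^*)=\sum_bp\,\E\{D_b(U+\Delta_b)-D_b(U)\}-\E\{D(U+Y)-D(U)\}.
\end{equation}
The function $D_b'$ is $|x_b|$-Lipschitz, and $|D_b'-x_bf''|\le x_b^2/2$. By \eqref{coup},
\begin{align*}
\E\{D_b(U+\Delta_b)-D_b(U)\}&=\E\Delta_b\,\E D_b'(U)+O(|x_b|\lambda\lambda_b)\\
&=x_b\,\E\Delta_b\,\E f''(U)+O(\eta x_b^2+|x_b|\lambda\lambda_b).
\end{align*}
Moreover, $\sum_bpx_b\E\Delta_b=\cov(U,T_r)$.

Next let $\mu=\E T_r=O(\eta)$. Since $|D'-\mu f''|\le\E T_r^2/2$,
\begin{align*}
\E\{D(U+Y)-D(U)\}&=\mu\,\E\{Yf''(U)\}+O(|\mu|\,\E Y^2+\E T_r^2\,\E|Y|)\\
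&=\mu\,\E Y\,\E f''(U)+O(\eta\omega\lambda^2).
\end{align*}
The last step uses $|\cov(Y,f''(U))|\le C\lambda\|Y\|_2$, which follows from Lemma~\ref{insens} because $Y$ is a function of $q$.

As $\cov(Y,T_r)=-\mu\E Y$, the main terms in \eqref{split} add up to $\cov(W,T_r)\E f''(U)$. By Lemma~\ref{means}, replacing $U$ by $W$ here costs at most $C\eta\,\E|T_r|\,\E|Y|\le C\eta\omega\lambda^2$. We may therefore take
\[
\delta_r=C\eta\omega\lambda^2+Cn^{-1}\sum_b|x_b|\lambda\lambda_b .
\]
The first parts sum to at most $C\eta$. By the Cauchy--Schwarz inequality, the second parts sum to at most
\[
\frac Cn\Big(\sum_{a,b}|B_{ab}|\rho_a\rho_b+\sum_{i,a}|M_{ia}|\kappa_i\rho_a\Big)\le\frac Cn(\|B\|+\|M\|)\le C\eta .\qedhere
\]
\end{proof}

\subsection{Interpolation}

Let $f$ be as in the theorem. Fix a family, with covariance sum $\Gamma$, and take $\tau\ge0$ with $\tau+\Gamma\ge0$. Let the $I_r$ be independent Bernoulli$(u)$ variables, independent of everything else, and put
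\[
F_u=T_0+\sum_r\{I_rT_r+(1-I_r)T_r^*\}+\{\tau+(1-u^2)\Gamma\}^{1/2}N,\qquad0\le u\le1 .
\]
Write $F_u^r$ for $F_u$ without its $r$th summand. Then
\[
\frac d{du}\E f(F_u)=\sum_r\E\{f(F_u^r+T_r)-f(F_u^r+T_r^*)\}-u\Gamma\,\E f''(F_u).
\]
In the $r$th summand, condition on $N$ and on $(I_{r'},T^*_{r'})_{r'\ne r}$, and apply Lemma~\ref{one} to a translate of $f$. The sum becomes
\[
\sum_r\sum_{r'\ne r}\cov(T_{r'},T_r)\,\E\{I_{r'}f''(F_u^r)\}+O(\eta).
\]
Since $f''$ is $1$-Lipschitz, $|\E\{I_{r'}f''(F_u^r)\}-u\E f''(F_u)|\le\E|T_r|+2\E|T_{r'}|$. The main terms cancel, and Lemma~\ref{means} gives
\[
\Big|\frac d{du}\E f(F_u)\Big|\le C\eta+C\eta\sum_r(\E|T_r|)^2\le C\eta .
\]
Hence $|\E f(F_1)-\E f(F_0)|\le C\eta$.

Apply this first to the serial family, with $\tau=C/n$ large enough that $\tau+\Gamma_1\ge0$ and $\tau+\Gamma_1+\Gamma_2\ge0$. Then apply it to the boundary family, with $\tau+\Gamma_1$ in place of $\tau$, conditionally on the starred serial terms. We obtain
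\[
\Big|\E f(L+Q^c+\tau^{1/2}N)-\E f\Big(\sum_rT_r^*+(\tau+\Gamma_1+\Gamma_2)^{1/2}N\Big)\Big|\le C\eta .
\]
Changing the variance of an independent Gaussian summand by $\delta$ changes $\E f$ by at most $\delta/2$, because $|f''|\le1$. The theorem now follows from \eqref{circ}, \eqref{gam} and $|f'|\le1$. \qed

\section{Proofs of Proposition~\ref{sharp} and Corollary~\ref{lind}}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Let $x_1,\dots,x_n$ be independent random signs with average $\bar x$, and let $\bar\E$ denote expectation over both $x$ and $\pi$. The event $\Omega_n=\{|\bar x|\le n^{-1/4}\}$ fails with probability at most $2e^{-\sqrt n/2}$.

Let $\tilde V$ be $V$ with its off-diagonal mean subtracted from the off-diagonal entries. Put $A=\tilde V/(\sqrt2\|\tilde V\|)$ and $Y=\sum_{i,j}A_{ij}x_{\pi(i)}x_{\pi(j)}$, so that $\bar\E Y^2=1$. Here $g_a=n\bar x(x_a-\bar x)/(n-2)$, and \eqref{dec} and \eqref{s2} give $s^2=2\|\tilde V\|^2\{1+O(\bar x^2+1/n)\}$. Thus $Z_G=Y\{1+O(\bar x^2+1/n)\}$ on $\Omega_n$, and
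\[
\bar\E(\sin Z_G;\Omega_n)=\bar\E\sin Y+O(1/n).
\]
Replace the signs in $Y$ by standard normal variables, one at a time. The first three moments agree, so the error is $O\{\sum_i(\sum_jA_{ij}^2)^2\}=O(1/n)$. The eigenvalues of $A$ are $O(\eta)$, with $\tr A=0$ and $\tr A^2=1/2$. Expanding $\det(I-2\ii A)^{-1/2}$ gives
\[
\bar\E\sin Y=-\tfrac16e^{-1/2}\cdot8\tr A^3+O(1/n).
\]
The matrix $V-\tilde V$ has bounded nuclear norm, so $\tr\tilde V^3=\tr V^3+O(1)$. All entries of $V$ are nonnegative, and
\[
\tr V^3\ge(n-3)(6v_1^2v_2+12v_1v_2v_3)=0.42(n-3).
\]
With $\zeta_n=n\{2/(n\nu)\}^{3/2}\asymp\eta$, it follows that $8\tr A^3\ge\{0.42-o(1)\}\zeta_n$.

Now consider $Z^*$, uniformly on $\Omega_n$. We have $|B_{ab}|\le\{1+o(1)\}\{2/(n\nu)\}^{1/2}$ and $\max_a|\beta_a|=o(\eta)$. A variable in $[-1,1]$ with mean $\mu$ has third cumulant at most $(1+|\mu|)(1-\mu^2)\le32/27$ in absolute value. Since $\sum_{k\ne0}v_k^3<0.29$, the third cumulant of $Z^*$ is at most $0.35\zeta_n$ in absolute value for large $n$. All the $T_r^*$ are $O(\eta)$, and $Z^*$ has mean zero and variance at least one. Expanding its characteristic function gives
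\[
|\E\sin Z^*|\le\tfrac16e^{-1/2}\cdot0.35\zeta_n+O(1/n).
\]
The average over $\Omega_n$ of $|\E\sin Z_G-\E\sin Z^*|$ is therefore at least $c_1\eta$, and some $x$ attains this bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lind}]
The starred boundary terms have a sum with mean zero and variance at most $\|\beta\|^2/n\to0$. The serial terms have means $O(\eta)$ that add up to zero, and they satisfy Lindeberg's condition. As $\var(Z^*)\to1$, we get $Z^*\overset{\mathcal D}{\to}N(0,1)$, and Theorem~\ref{main} applies.

For the last assertion, the third condition in \eqref{old} gives $\|g\|^2\le\tilde S_{3+}/(n-2)^2=o(\tilde S_{2+}/n)$. By \eqref{dec} and \eqref{s2}, $s^2\ge\tilde S_{2+}/(Cn)$. Since $\|d\|^2\le Cn$, we have $\|\beta\|^2/n\le C\|g\|^2/s^2\to0$. The first condition then gives $\max_{a,b}|B_{ab}|\le C\tilde S_{0+}/s\to0$.
\end{proof}

\section{Proof of Theorem~\ref{class}}

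By Theorem~\ref{main}, it suffices to study $Z^*$. We have $d_i=-\bar v_i-\bar v_{n+1-i}+2n^{-1}\sum_{k\le n}\bar v_k$, and \eqref{tail} gives $\sum_{k\le n}|\bar v_k|=o(\sqrt n)$. Hence
\[
\|d\|^2\to\bar\nu>0,\qquad \sum_i|\alpha_i|=o(\sqrt n),\qquad d_k,\ d_{n+1-k}\to-\bar v_k\quad\text{for fixed }k .
\]

\emph{Necessity.} For $a\ge1$, let $\xi_{n,a}=B_{aq}\one\{q>a\}$ with $q$ uniform on $[n]\setminus\{a\}$. Its mean $\mu_{n,a}$ is $O(\eta)$, and its second moment is at most $2\rho_a^2\le C/a$. Let $\xi_{n,0}=-\beta_q/\|d\|$ with $q$ uniform on $[n]$. Pass to a subsequence along which $\xi_{n,a}$ converges in law to some $\xi_a$ for every $a\ge0$. The second moments are bounded, so $\E\xi_a=0$. By Fatou's lemma, $\sum_a\E\xi_a^2<\infty$.

Consider the starred boundary terms. The cells in any set $E$ of rows contribute a variable with mean zero and variance at most $\sum_{i\in E}\alpha_i^2$. So, up to an arbitrarily small error, we need only keep finitely many rows $k$ and $n+1-k$ with $\bar v_k\ne0$. For such a row $i$, the size $\kappa_i$ is bounded away from zero, so only boundedly many of its cells belong to columns. With probability tending to one, the row then contributes $-d_i$ times a copy of $\xi_{n,0}$, and these copies are independent. The boundary terms thus produce the factor $\prod_k\varphi_0(\bar v_ku)^2$.

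The means of the serial terms add up to zero, so we may center them. For fixed $m$, the terms with $a\le m$ produce the factor $\prod_k\prod_{a\le m}\varphi_a(v_ku)^2$, since the large lags have uniformly small variance. If $m_n\to\infty$ slowly enough, the terms with $a\le m_n$ produce the full product over $a\ge1$.

For the remaining terms, define a measure $\Pi_n$ by
\[
\int\phi\,d\Pi_n=\frac{\gamma^2}\nu\phi(0)+\sum_{a>m_n}\E\{(\xi_{n,a}-\mu_{n,a})^2\phi(\xi_{n,a}-\mu_{n,a})\}.
\]
Its mass is bounded, so $\Pi_n\to\Pi$ vaguely along a further subsequence. For fixed $u$, replace $\log z$ by $z-1$ in the characteristic function of each centered term with $a>m_n$. The total error is $O(\sum_{a>m_n}\rho_a^4)\to0$. The log characteristic function of these terms and $\gamma N$ is therefore $\int\psi_u\,d\Pi_n+o(1)$, where
\[
\psi_u(x)=\sum_{k\ne0}(e^{\ii uv_kx}-1-\ii uv_kx)/x^2 .
\]
This function is continuous and vanishes at infinity, so the integral converges to $\int\psi_u\,d\Pi$. This proves \eqref{cf}. The left side of \eqref{budget} is the variance of the limit, which is at most one by Fatou's lemma.

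\emph{Sufficiency.} The set of limit laws is weakly closed, by a diagonal argument. We may truncate the product over $a$, replace each $\xi_a$ by its conditional mean on a fine finite partition, and discretize $\Pi$. None of these steps increases the left side of \eqref{budget}. So assume that $\xi_0,\dots,\xi_m$ have finite support, that $\xi_1,\dots,\xi_m$ are nondegenerate, that $\xi_a=0$ for $a>m$, and that $\Pi$ is supported on finitely many nonzero points. Constants may now depend on these choices. Let $\nu y^2$ be the slack in \eqref{budget}. Define a symmetric matrix $A$ as follows, with all other entries zero.
\begin{itemize}
\item For $a\le m$, each value $x$ of $\xi_a$ occurs $n\,\pr(\xi_a=x)+O(1)$ times among the $A_{ab}$ with $b>m+2$.
\item $A_{m+1,m+2}=y\sqrt n$.
\item On the indices above $m+2$, take edge-disjoint graphs of bounded degree, one for each atom $x$ of $\Pi$. The graph for $x$ has $n\Pi(\{x\})/x^2+O(1)$ edges, each with entry $x$.
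\end{itemize}
The row sums of $A$ are $O(1)$, except in rows $m+1$ and $m+2$, where they are $O(\sqrt n)$. So the entries of $A^\circ-A$ are $O(\eta)$ in those two rows and columns, and $O(1/n)$ elsewhere.

Choose bounded numbers $z_1,\dots,z_n$ with sum zero whose empirical law tends to that of $\xi_0$. Put $S_{ab}=(A^\circ_{ab}-z_a-z_b)/2$. Then $H=A^\circ/2$ and $g=-z/2$, and \eqref{s2} gives $s\to1$.

The sizes $\rho_a$ are bounded away from zero for the first $m$ observations and, if $y\ne0$, for the next two. All others are $O(\eta)$. After relabeling, and along a subsequence, the nondegenerate limits of the $\xi_{n,a}$, $a\ge1$, are thus $\xi_1,\dots,\xi_m$ in some order. Also $\xi_{n,0}$ tends in law to $\xi_0$.

All but boundedly many $\mu_{n,a}$ are $O(1/n)$. For the boundary terms, $\sum_r(\E T_r)^2\le C\eta\sum_i|\alpha_i|\to0$. Hence $\gamma\to0$ by \eqref{gam}. Take $m_n=o(n)$. Then all but $O(m_n)$ edges of the graphs are counted in $\Pi_n$, each once and with probability $1/(n-1)$. So $\Pi_n\to\Pi$, and the first part of the proof identifies the limit as \eqref{cf}. \qed

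\section{Proof of Theorem~\ref{metric}}

Constants may now depend on the law of $X$. Let $\mathbf h$ be the matrix with entries $h_{ab}=h(X_a,X_b)$ for $a\ne b$ and zero diagonal, and let $\bar h_a=n^{-1}\sum_bh_{ab}\le2R_a$. Since $S_{ab}=h_{ab}-R_a-R_b$, we have
\begin{equation}\label{gH}
H=\mathbf h^\circ,\qquad\|g\|^2\le C\sum_aR_a^2 .
\end{equation}
Recall that $\|d\|$ is bounded. Conditions that hold in probability are converted to deterministic ones by passing to subsequences. The unconditional statements follow because the data are exchangeable.

\emph{Part (a).} First, $\min(R,R')^2\le RR'$, so $\E R<\infty$ implies the hypothesis. The hypothesis says that $\int_0^\infty r\,\pr(R>r)^2dr<\infty$, which forces $r\,\pr(R>r)\to0$. Truncating the $R_a$ at $n$ then gives $\sum_aR_a^2=o_P(n^2)$.

The kernel $h$ is square integrable. Let $h_2$ be the degenerate part of its Hoeffding decomposition, and let $\mathbf h_2$ be the corresponding matrix. We claim that $\E h_2^2>0$. Otherwise $\dist(x,y)=u(x)+u(y)$ almost everywhere, for some function $u$. On a ball of radius $\delta$ this gives $0\le u\le\delta$ almost everywhere. By separability $u=0$ almost everywhere, so $X$ is constant, a contradiction.

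Now $H=\mathbf h_2^\circ$, and \eqref{proj} gives $\E\|H-\mathbf h_2\|^2=O(n)$. By the law of large numbers for $U$-statistics, $\|H\|^2/n^2\to\E h_2^2$ in probability. So \eqref{s2} and \eqref{gH} give $s^2/n\to2\nu\E h_2^2$ and $\|\beta\|^2/n\to0$ in probability. For every $\delta>0$,
\[
n^{-2}\sum_{a,b}H_{ab}^2\one\{|H_{ab}|>2\delta\sqrt n\}\le4n^{-2}\sum_{a\ne b}h_{2,ab}^2\one\{|h_{2,ab}|>\delta\sqrt n\}+4n^{-2}\|H-\mathbf h_2\|^2,
\]
and the mean of the right side tends to zero. Corollary~\ref{lind} applies.

\emph{Part (b).} The tail bound gives $\max_aR_a=O_P(n)$ and $\E(R\wedge r)^2\le Cr$, and hence $\sum_aR_a^2=O_P(n^2)$. Since $h_{ab}\le2R_a^{1/3}R_b^{2/3}$ and $\E R^{2/3}<\infty$,
\begin{equation}\label{rows}
\sum_a\bar h_a^2=O_P(n),\qquad\|H-\mathbf h\|^2=O_P(n^2),
\end{equation}
where the second estimate uses \eqref{proj}.

Let $m$ be $\sqrt n$ or $n$. Then $\E(h\wedge m)^2\sim2c_0\log m$ and $\E(h\wedge m)^4\le Cm^2$. Also $\E\{(h\wedge m)^2\mid X\}\le C(R\wedge m)$, and this has second moment at most $Cm$. The $U$-statistic with kernel $(h\wedge m)^2$ thus has variance $O(m/n+m^2/n^2)=O(1)$, so
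\begin{equation}\label{logs}
\sum_{a\ne b}(h_{ab}\wedge m)^2=\{2c_0+o_P(1)\}\,n^2\log m .
\end{equation}
Only $O_P(1)$ observations have $R_a>n/2$, so the pairs with $h_{ab}>n$ add $O_P(n^2)$ to $\|\mathbf h\|^2$. By \eqref{s2} and \eqref{gH}--\eqref{logs},
\[
s^2=\{4\nu c_0+o_P(1)\}\,n\log n,\qquad\|\beta\|^2/n=o_P(1).
\]
The boundary terms are therefore negligible. By \eqref{rows}, the squared means of the serial terms add up to $O_P(n/s^2)=o_P(1)$. Hence $\gamma=o_P(1)$ by \eqref{gam}.

It remains to treat the centered sum of the starred serial terms, which is linear in $B$. Write
\[
B_{ab}=\frac2s(H_{ab}-h_{ab})+\frac2s(h_{ab}-\sqrt n)_++\frac2s(h_{ab}\wedge\sqrt n).
\]
Given the data, the first part contributes a variance of at most $C\|H-\mathbf h\|^2/(ns^2)=o_P(1)$. The second contributes an absolute mean of at most $C(ns)^{-1}\sum_{a,b}(h_{ab}-\sqrt n)_+$. This is $O_P(\sqrt n/s)=o_P(1)$, because $\E(h-\sqrt n)_+\le C/\sqrt n$.

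The third part gives independent summands bounded by $C\sqrt n/s=o_P(1)$. Their squared means add up to $o_P(1)$ by \eqref{rows}. By \eqref{logs}, their second moments add up to
\[
\frac{4\{\nu+o(1)\}}{(n-1)s^2}\sum_{a<b}(h_{ab}\wedge\sqrt n)^2=\frac12+o_P(1).
\]
The Lindeberg--Feller theorem gives the limit $N(0,1/2)$ for $Z^*$, and Theorem~\ref{main} transfers it to $Z_G$. \qed

\end{document}
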